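Claude

*Autonomous unpublished manuscript*

Letter

# Tensor weights of linear size for fermionic correlators of bounded order, and the sampling cost of the fermion sign

ABSTRACT

Neural networks with Clifford-valued output weights obey fermionic Wick rules at infinite width, but their matrices grow exponentially with the width. We determine how small the matrices can be when correlators of at most $2N$ fields are required and the conjugate field need not be the matrix adjoint. We construct explicit weights of size $2N+1$ with which a single-hidden-layer network obeys these Wick rules exactly at infinite width, including for the massive Dirac propagator. With dependent hidden units, size $N+1$ reproduces up to order $2N$ any fermionic theory with tempered Schwinger functions, interacting or not. No smaller size gives a non-zero fermionic $2N$-point function.

Small matrices carry a sign problem. Consider estimating all $2N$-point correlators among $2N$ given points, to relative mean-square error $1/4$, by averaging a linear readout over draws of a network of size $d$. For $N<d\le 2^{o(N)}$, the least number of draws over all architectures is $(N/\log d)^{(1+o(1))N}$. The lower bound follows from a Hadamard-type inequality between the determinant and matrix product states.

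## 1. Introduction

In neural-network quantum field theory (NN-QFT), a Euclidean field is the output of a network with random parameters, and correlation functions are averages over draws of the network [1–3]. Scalar outputs commute, so their correlators are bosonic. Huang and Zhou [4] obtained fermionic signs by attaching a Clifford generator $\gamma_h$ to each of the $H$ hidden units:

$$f(x)=\frac1{\sqrt H}\sum_{h=1}^H\lambda_h(x)\,\varphi_h\,\gamma_h . \tag{1}$$

Here the $\lambda_h$ are random activations and the $\varphi_h$ are complex Gaussian weights. With $S(x,y)=\mathbb E[\lambda^*(x)\lambda(y)]$, they showed that

$$\lim_{H\to\infty}\mathbb E\,\tfrac1d\,\mathrm{tr}\big[f^\dagger(x_n)\cdots f^\dagger(x_1)f(y_1)\cdots f(y_n)\big]=\det[S(x_i,y_j)]. \tag{2}$$

All parameters in Eq. (1) are ordinary random numbers, so the network can be sampled. Its matrices, however, have size $d=2^{(H-1)/2}$. Ref. [4] leaves open whether smaller representations or other architectures can generate the signs, and whether interacting fermions can be reached. We therefore ask: **how large must tensor weights be to produce fermionic correlators, and how many draws are needed at a given size?**

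We consider any random $d\times d$ matrix field with any linear readout in place of the trace. As in the Euclidean path integral, the conjugate field is treated as a separate field. We fix $N$ and require the correlators of at most $2N$ fields. There are three results.

1. Explicit matrices of size $2N+1$, independent of $H$, give the free fermionic Wick rules up to order $2N$ as $H\to\infty$. The hidden units stay independent and the scalar weights stay Gaussian. The propagator can be any kernel with a random-feature representation (Theorem 1).

2. Every fermionic theory on a finite lattice, or with tempered Schwinger functions, is reproduced exactly up to order $2N$ by a network with $2N$ dependent hidden units and size $N+1$. This size is the smallest possible whenever the $2N$-point function is non-zero (Theorem 2).

3. Let $d>N$ and $\rho=N/\log_2d\ge128$. The optimal sampling cost of the $2N$-point correlators among $2N$ points, defined in Eq. (15), lies between $(\rho/45)^N$ and $(64\rho\log_2\rho)^N$ (Theorem 3).

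Thus exponential size is not needed to obtain the fermion sign. It is needed to keep the sampling cost at most exponential in $N$.

Earlier work on fermions in NN-QFT, apart from Ref. [4], uses Grassmann parameters. Frank, Halverson, Maiti and Ruehle [5] obtained the Dirac field and Yukawa couplings in this way, with Berezin integrals in place of sampling. Ferko, Halverson and Mutchler [6] proved that every probability measure on tempered distributions has a network description, and Theorem 2 is a fermionic counterpart at bounded order. Since it matches only finitely many orders, it does not conflict with the finite-width obstructions of Refs. [7,8].

Several of our ingredients have precedents. Imitating a fermion determinant by bosons coupled through the roots of a polynomial is the idea of Lüscher's multiboson method [9]. The necessity of size $N+1$ is a direct application of the Amitsur–Levitzki identity [10]. A trade between the dimension of an algebra and the variance of an estimator also occurs in algorithms for the permanent [11,12].

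The closest lower bounds are Nisan's for branching programs [13], its extension to tensor networks [14], and the bound of Wang, Hu and Liu for sums of product functions [15], who raise the case of tensor trains. These arguments use the rank across one cut, which cannot give a cost above $4^N$ here. Our bound uses many cuts at once and is superexponential for $d=2^{o(N)}$.

Section 2 constructs the weights of linear size. Section 3 treats interacting theories and finds the minimal size. Section 4 determines the sampling cost, and Section 5 gives a summary and the remaining gaps. The inequality behind the lower bound is proved in Appendix A.

## 2. Fermionic Wick rules from tensor weights of linear size

### 2.1. The network and its correlators

A *label* $z\in\mathcal Z$ specifies a position or test function, any spinor indices, and whether the field or its conjugate is meant. A *fermionic theory* is a family of totally antisymmetric functions $G_k(z_1,\dots,z_k)$ that vanish for odd $k$. It is free if

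$$G_{2n}(z_1,\dots,z_{2n})=\mathrm{Pf}\,[C(z_i,z_j)] \tag{3}$$

for an antisymmetric propagator $C$. Complex fermions have labels of two kinds, $\bar x$ and $y$. Their propagator is $C(\bar x,y)=-C(y,\bar x)=S(x,y)$, and it vanishes on labels of the same kind. Eq. (3) then gives the determinants in Eq. (2).

A *network of size $d$* consists of a random function $f:\mathcal Z\to M_d(\mathbb C)$ and a linear functional $\omega$ on $M_d(\mathbb C)$. We call $\omega$ the readout, and it may also be random. One draw gives

$$\widehat G_k(z_1,\dots,z_k)=\omega\big(f(z_1)\cdots f(z_k)\big), \tag{4}$$

and the correlators of the network are $\mathbb E\,\widehat G_k$.

In this section we assume that

$$C(z,z')=\mathbb E[\lambda(z)\mu(z')] \tag{5}$$

for random features $\lambda,\mu$ whose values have finite moments of all orders.

This covers every kernel $S(x,y)=\mathbb E[u(x)v(y)]$ with such features $u,v$. Take an independent uniform angle $\vartheta$ and put

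$$\lambda(\bar x)=-\mu(\bar x)=\mathrm e^{\mathrm i\vartheta}u(x),\qquad \lambda(y)=\mu(y)=\mathrm e^{-\mathrm i\vartheta}v(y).$$

The Gaussian kernel of Ref. [4] has this form. So does the massive Dirac propagator on spinor-valued Schwartz functions,

$$S(g,g')=\int\frac{\mathrm d^Dp}{(2\pi)^D}\,\hat g(-p)^{\mathsf T}(\mathrm i\,p\!\cdot\!\gamma+m)^{-1}\hat g'(p).$$

To see this, draw $p$ from a density $P(p)\propto(1+p^2)^{-D}$ and draw a spinor index $\alpha$ uniformly. Then take $u(g)\propto\hat g_\alpha(-p)/P(p)$ and $v(g')=[(\mathrm i\,p\!\cdot\!\gamma+m)^{-1}\hat g'(p)]_\alpha$. Both are bounded random variables, and no momentum cutoff is needed.

Let $H$ be a multiple of $N$, and let $a(h)\in\{1,\dots,N\}$ be the residue of $h$ modulo $N$. We replace Eq. (1) by

$$f(z)=\sqrt{\frac NH}\sum_{h=1}^H\Big[\lambda_h(z)\,\varphi_h\,\Gamma_{a(h)}+\mu_h(z)\,\varphi_h^*\,\widetilde\Gamma_{a(h)}\Big]. \tag{6}$$

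The pairs $(\lambda_h,\mu_h)$ are independent copies of $(\lambda,\mu)$. The $\varphi_h$ are independent circular complex Gaussians with $\mathbb E|\varphi_h|^2=1$, independent of the features.

**Theorem 1.** *Let $1\le r\le N$. There are matrices $\Gamma_a,\widetilde\Gamma_a$ of size*

$$d_r=\sum_{j=0}^{2r-1}\binom{2N}{j}$$

*and a readout $\omega$, depending only on $N$ and $r$, with the following property. For every antisymmetric $C$ of the form (5), the network (6) has $\widehat G_k=0$ for odd $k$, and*

$$\mathbb E\,\widehat G_{2n}(z_1,\dots,z_{2n})=\mathrm{Pf}\,[C(z_i,z_j)]+O(1/H),\qquad n\le N,$$

*as $H\to\infty$ with $N$ and the labels fixed. In particular, size $d_1=2N+1$ suffices.*

Larger values of $r$ will be used in Section 4 to reduce the variance.

### 2.2. The tensor weights

Let $\alpha_j=4^{-j}\binom{2j}{j}$ be the Taylor coefficients of $(1-t)^{-1/2}$. Define complex numbers $\zeta_1,\dots,\zeta_N$ by

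$$\prod_{a=1}^N(1+\zeta_at)=\sum_{j=0}^N\alpha_jt^j . \tag{7}$$

Taking logarithms and comparing coefficients gives

$$\sum_{a=1}^N\zeta_a^m=\frac{(-1)^{m-1}}2,\qquad 1\le m\le N. \tag{8}$$

We also have $|\zeta_a|\le1$. Indeed, $-\zeta_a$ is a root of

$$(t-1)\sum_{j=0}^N\alpha_jt^{N-j}=t^{N+1}-\sum_{j=1}^N(\alpha_{j-1}-\alpha_j)\,t^{N+1-j}-\alpha_N .$$

The subtracted coefficients are positive and sum to one, so no root has $|t|>1$.

Let $W=\mathbb C^{2N}$ have the ordered basis $e_1,\tilde e_1,\dots,e_N,\tilde e_N$. Let $\Omega$ be the antisymmetric bilinear form whose only non-zero basis values are $\Omega(e_a,\tilde e_a)=-\Omega(\tilde e_a,e_a)=\zeta_a$. Define a linear functional $\pi$ on the exterior algebra of $W$ by $\pi(1)=1$, by $\pi=0$ in odd degrees, and by

$$\pi(w_1\wedge\dots\wedge w_{2s})=\frac{\mathrm{Pf}\,[\Omega(w_i,w_j)]}{(2s-1)!!}=\frac1{(2s)!}\sum_{\sigma\in\mathfrak S_{2s}}\mathrm{sgn}(\sigma)\prod_{j=1}^s\Omega(w_{\sigma(2j-1)},w_{\sigma(2j)}). \tag{9}$$

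The matrices act from the right on the space $\bigoplus_{j<2r}\Lambda^jW$, which has dimension $d_r$. For $w\in W$ and $\xi\in\Lambda^jW$, put

$$\xi\,\Gamma(w)=\begin{cases}\xi\wedge w,& j<2r-1,\\ \pi(\xi\wedge w)\cdot1,& j=2r-1.\end{cases} \tag{10}$$

These matrices multiply like Grassmann numbers for $2r$ steps and then return to degree zero. Finally, set

$$\Gamma_a=\Gamma(e_a),\qquad\widetilde\Gamma_a=\Gamma(\tilde e_a),\qquad\omega(A)=\pi(1\cdot A).$$

### 2.3. The large-width limit

*Proof of Theorem 1.* Define the scalar fields

$$\phi_a(z)=\sqrt{\frac NH}\sum_{h:\,a(h)=a}\lambda_h(z)\varphi_h,\qquad \chi_a(z)=\sqrt{\frac NH}\sum_{h:\,a(h)=a}\mu_h(z)\varphi^*_h .$$

Then $f(z)=\Gamma(\Phi(z))$, where $\Phi=\sum_a(\phi_ae_a+\chi_a\tilde e_a)$. Write

$$B_{ij}=\Omega(\Phi(z_i),\Phi(z_j))=\sum_a\zeta_a\big[\phi_a(z_i)\chi_a(z_j)-\chi_a(z_i)\phi_a(z_j)\big].$$

A product of an odd number of the matrices (10) sends $1$ to odd degree, so $\widehat G_k=0$ for odd $k$.

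For $k=2n$, divide $1,\dots,2n$ into consecutive blocks of length $2r$, the last one possibly shorter. Let $Y$ be the group of permutations that preserve each block. Eqs. (9) and (10) give

$$\widehat G_{2n}=\frac1{|Y|}\sum_{\sigma\in Y}\mathrm{sgn}(\sigma)\prod_{j=1}^nB_{\sigma(2j-1),\sigma(2j)} . \tag{11}$$

The Pfaffian is antisymmetric in the labels. It therefore suffices to prove, for all labels and all $n\le N$, that

$$\mathbb E\,[B_{12}B_{34}\cdots B_{2n-1,2n}]=\mathrm{Pf}\,C+O(1/H), \tag{12}$$

where $C$ now denotes the matrix $[C(z_i,z_j)]$.

A joint cumulant of order $m$ of the scalar fields is proportional to $(H/N)^{1-m/2}$. It vanishes for odd $m$, by the symmetry $\varphi_h\to-\varphi_h$. Hence all moments equal their Gaussian values up to $O(1/H)$. The contractions are

$$\mathbb E[\phi_a(z_i)\chi_b(z_j)]=\delta_{ab}C_{ij},\qquad\mathbb E[\phi\phi]=\mathbb E[\chi\chi]=0 .$$

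Let $K$ be an antisymmetric $2n\times2n$ matrix of formal variables. Then

$$\sum_{i<j}K_{ij}B_{ij}=\sum_a\zeta_a\sum_{i,j}\phi_a(z_i)K_{ij}\chi_a(z_j).$$

A connected Wick diagram with $m$ such vertices is one of $(m-1)!$ oriented cycles, and it carries a single value of $a$. In the Gaussian limit we obtain the formal power series

$$\mathbb E\exp\sum_{i<j}K_{ij}B_{ij}=\exp\sum_{m\ge1}\frac1m\Big(\sum_a\zeta_a^m\Big)\mathrm{tr}\,(KC^{\mathsf T})^m . \tag{13}$$

By Eq. (8), this series agrees with $\det(1+KC^{\mathsf T})^{1/2}$ through degree $N$ in $K$.

Now take Gaussian Grassmann variables with $\langle\psi_i\psi_j\rangle=C_{ij}$. For invertible $C$ their weight is $\exp(\frac12\psi^{\mathsf T}A\psi)$ with $A=(C^{\mathsf T})^{-1}$. Thus

$$\Big\langle\exp\sum_{i<j}K_{ij}\psi_i\psi_j\Big\rangle=\frac{\mathrm{Pf}(A+K)}{\mathrm{Pf}A}=\det(1+KC^{\mathsf T})^{1/2}.$$

The equality of the outer expressions extends to singular $C$ by continuity of each coefficient. The coefficient of $K_{12}K_{34}\cdots K_{2n-1,2n}$ here is $\langle\psi_1\cdots\psi_{2n}\rangle=\mathrm{Pf}\,C$. The same coefficient in Eq. (13) is the Gaussian value of the left side of Eq. (12). The monomial has degree $n\le N$, so the two are equal. ∎

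For $r=1$ the output is the arrow-shaped matrix

$$f=\begin{pmatrix}0&\phi^{\mathsf T}&\chi^{\mathsf T}\\ \zeta\chi&0&0\\-\zeta\phi&0&0\end{pmatrix},\qquad\zeta=\mathrm{diag}(\zeta_1,\dots,\zeta_N),$$

and $\omega$ reads the upper left entry.

### 2.4. The role of the adjoint

Exact Wick rules at linear size require giving up either the matrix adjoint or the positivity of the readout.

**Proposition 1.** *Let $\omega(A)=\mathrm{tr}(\Sigma A)$ with $\Sigma\ge0$. Suppose that*

$$\mathbb E\,\omega\big(f^\dagger(x_N)\cdots f^\dagger(x_1)f(y_1)\cdots f(y_N)\big)=\det[S(x_i,y_j)]$$

*for all $x_i,y_j$ in a set of $N$ points on which $S$ is non-singular. Then $d\ge\binom N{\lfloor N/2\rfloor}$.*

*Proof.* Put $\Psi(y)=f(y_1)\cdots f(y_N)\Sigma^{1/2}$. If $y'$ is obtained from $y$ by exchanging two entries, the hypothesis gives $\mathbb E\|\Psi(y)+\Psi(y')\|^2=0$ in the Hilbert–Schmidt norm. So $\Psi$ is almost surely antisymmetric, and it is non-zero with positive probability.

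In such a draw, some entry of $\Psi$ is a non-zero multiple of the Levi-Civita tensor of order $N$. View this entry as a matrix, with the first $\lfloor N/2\rfloor$ arguments indexing the rows. Its rank is $\binom N{\lfloor N/2\rfloor}$, and it factors through $\mathbb C^d$. This last step is the rank argument of Ref. [13]. ∎

## 3. The smallest tensor weights for an interacting theory

We now allow dependent hidden units and drop the assumption that the theory is free.

**Theorem 2.** *Let $(G_k)$ be a fermionic theory. Assume that $\mathcal Z$ is finite, or that $\mathcal Z$ is the space of Schwartz functions on $\mathbb R^D$ with finitely many components and each $G_k$ is a continuous multilinear form.*

*(a) For every $N$ there is a network of size $N+1$, with at most $2N$ hidden units and a fixed readout, such that $\mathbb E\,\widehat G_k=G_k$ for $1\le k\le2N$. Each $f(z)$ is a bounded random matrix.*

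*(b) If $G_{2N}$ is not identically zero, no network of size $d\le N$ has $\mathbb E\,\widehat G_{2N}=G_{2N}$.*

*Proof.* (a) For each $n\le N$ we first find random functions $u_1,\dots,u_{2n}$, bounded at each label, such that

$$G_{2n}(z_1,\dots,z_{2n})=\mathbb E\prod_{i=1}^{2n}u_i(z_i). \tag{14}$$

If $\mathcal Z$ is finite, draw $y\in\mathcal Z^{2n}$ uniformly and let $u_i$ be the indicator function of $y_i$. Then multiply $u_1$ by $|\mathcal Z|^{2n}G_{2n}(y)$.

In the Schwartz case, enumerate the Hermite basis by $m=1,2,\dots$ in order of degree. The coefficients $z^{(m)}$ of a test function decay faster than any power of $m$. By continuity there are constants $A$ and $s$ such that [16]

$$G_{2n}(z_1,\dots,z_{2n})=\sum_{m_1,\dots,m_{2n}}g_{m_1\dots m_{2n}}\prod_iz_i^{(m_i)},\qquad|g_{m_1\dots m_{2n}}|\le A\prod_im_i^s .$$

Draw the $m_i$ independently with probabilities $p_m\propto m^{-2}$, and set $u_i(z)=m_i^{s}z^{(m_i)}/p_{m_i}$. Then multiply $u_1$ by $g_{m_1\dots m_{2n}}\prod_im_i^{-s}$. This gives Eq. (14).

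Eq. (14) uses a different function in each position. We now combine these functions into one field that serves all positions and all orders. Draw $n$ uniformly from $\{1,\dots,N\}$, and draw the $u_i$ for this $n$. Independently of the $u_i$, draw angles $\theta_1,\dots,\theta_n$ with density proportional to $1+\cos(\theta_1+\dots+\theta_n)$. In a basis $|0\rangle,\dots,|N\rangle$, put

$$f(z)=\sum_{a=1}^n\Big[\beta_n\mathrm e^{\mathrm i\theta_a}u_{2a-1}(z)\,|0\rangle\langle a|+u_{2a}(z)\,|a\rangle\langle0|\Big],\qquad\beta_n=\Big(\frac{2N}{n!}\Big)^{1/n},$$

and $\omega(A)=\langle0|A|0\rangle$. Odd correlators vanish, and

$$\widehat G_{2\ell}=\beta_n^{\ell}\prod_{j=1}^{\ell}\sum_{a=1}^n\mathrm e^{\mathrm i\theta_a}u_{2a-1}(z_{2j-1})\,u_{2a}(z_{2j}).$$

Let $\nu_1,\dots,\nu_n$ be non-negative integers, not all zero. The mean of $\exp(\mathrm i\sum_a\nu_a\theta_a)$ is $1/2$ if every $\nu_a$ equals one, and it is zero otherwise. Given $n$, the mean of $\widehat G_{2\ell}$ therefore vanishes unless $\ell=n$.

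For $\ell=n$ there are $n!$ surviving terms, one for each ordering of the pairs. A permutation of pairs is even, so each term contributes $\beta_n^nG_{2n}/2$ by Eq. (14). Their sum is $NG_{2n}$, and averaging over $n$ proves (a).

(b) The Amitsur–Levitzki theorem [10] states that

$$\sum_{\sigma\in\mathfrak S_{2N}}\mathrm{sgn}(\sigma)A_{\sigma(1)}\cdots A_{\sigma(2N)}=0$$

for all complex matrices of size at most $N$. The antisymmetrization of $\widehat G_{2N}$ thus vanishes in every draw. If its mean is antisymmetric, that mean is zero. ∎

Like the theorem of Ref. [6], part (a) takes the theory as input. It concerns what networks can represent and does not construct a continuum theory from an action.

## 4. The sampling cost of the fermion sign

Put $k=2N$, and fix labels with $G_0=G_k(z_1,\dots,z_k)\ne0$. Collect the $k$-point correlators among these labels into tensors in $(\mathbb C^k)^{\otimes k}$:

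$$G_{i_1\dots i_k}=G_k(z_{i_1},\dots,z_{i_k}),\qquad\widehat G_{i_1\dots i_k}=\widehat G_k(z_{i_1},\dots,z_{i_k}).$$

By antisymmetry $G=G_0\,\epsilon$, where $\epsilon$ is the Levi-Civita tensor. We use the Euclidean norm on tensors, so $\|\epsilon\|^2=k!$. Define the *sampling cost*

$$\mathcal V(N,d)=\inf\left\{\frac{\mathbb E\|\widehat G\|^2}{\|G\|^2}\ :\ \text{networks of size }d\text{ with }\mathbb E\,\widehat G=G\right\}. \tag{15}$$

The infimum runs over all depths, widths, activations and parameter distributions. It is non-increasing in $d$, and it is infinite for $d\le N$ by the proof of Theorem 2(b).

**Theorem 3.** *The cost $\mathcal V(N,d)$ does not depend on the fermionic theory or on the labels, provided $G_0\ne0$. Let $d>N$ and $\rho=N/\log_2d$. Then*

$$\mathcal V(N,d)\ge(\rho/45)^N . \tag{16}$$

*If also $\rho\ge128$, then*

$$\mathcal V(N,d)\le(64\,\rho\log_2\rho)^N . \tag{17}$$

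*Consequently, as $N\to\infty$ with $N<d\le2^{o(N)}$,*

$$\mathcal V(N,d)=(N/\log d)^{(1+o(1))N}.$$

Every polynomial size $d>N$ therefore has cost $N^{(1+o(1))N}$. The cost is $\mathrm e^{O(N)}$ if and only if $d\ge\mathrm e^{\Omega(N)}$.

For comparison, take a real bosonic field with independent standard Gaussian values at the $k$ labels. Then $\mathbb E\|\widehat G\|^2=k(k+2)\cdots(3k-2)\le(2k)^k$ and $\|G\|^2\ge(k-1)!!\,k^{k/2}$. The ratio is $\mathrm e^{O(N)}$ already with $d=1$, so the superexponential growth is due to Fermi statistics.

### 4.1. The cost as an overlap with the determinant

Let $\mathcal T_d$ be the set of non-zero tensors $T_{i_1\dots i_k}=\omega(A_{i_1}\cdots A_{i_k})$, with $A_i\in M_d(\mathbb C)$ and $\omega$ linear. Set

$$F=\sup_{T\in\mathcal T_d}\frac{|\langle\epsilon,T\rangle|^2}{k!\,\|T\|^2}.$$

**Lemma 1.** $\mathcal V(N,d)=1/F$.

*Proof.* Every draw $\widehat G$ is zero or lies in $\mathcal T_d$. Hence, for any network,

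$$|\langle G,\mathbb E\,\widehat G\rangle|^2\le\mathbb E|\langle G,\widehat G\rangle|^2\le F\,\|G\|^2\,\mathbb E\|\widehat G\|^2 . \tag{18}$$

Taking $\mathbb E\,\widehat G=G$ gives $\mathcal V\ge1/F$.

Conversely, let $T\in\mathcal T_d$ have $\langle\epsilon,T\rangle\neq0$. Draw $U$ from the Haar measure on $SU(k)$ and put $f(z_i)=\sum_jU_{ij}A_j$. Multiply the readout by $G_0k!/\langle\epsilon,T\rangle$, so that

$$\widehat G=\frac{G_0\,k!}{\langle\epsilon,T\rangle}\,U^{\otimes k}T .$$

The mean of $U^{\otimes k}$ is the orthogonal projection onto the invariant tensors, which are the multiples of $\epsilon$. Thus $\mathbb E\,\widehat G=G$, and the ratio in Eq. (15) equals $k!\|T\|^2/|\langle\epsilon,T\rangle|^2$. ∎

The cost measures the number of draws, even when bias is allowed. The average of $n_{\rm nets}$ independent draws has mean-square error

$$\|\mathbb E\,\widehat G-G\|^2+\frac{\mathbb E\|\widehat G\|^2-\|\mathbb E\,\widehat G\|^2}{n_{\rm nets}} .$$

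If $n_{\rm nets}>4\mathcal V$, a suitable network makes this at most $\|G\|^2/4$.

Conversely, suppose some network of size $d$ achieves that error. Its bias is at most $\|G\|/2$. It follows that $|\langle G,\mathbb E\,\widehat G\rangle|\ge\|G\|^2/2$ and that $\mathbb E\|\widehat G\|^2\le(n_{\rm nets}+9)\|G\|^2/4$. Eq. (18) then gives $n_{\rm nets}\ge\mathcal V-9$.

### 4.2. The lower bound

A tensor $T\in(\mathbb C^k)^{\otimes k}$ has *bond dimension at most $R$* if, for every $j$, it has rank at most $R$ as a matrix with rows $(i_1,\dots,i_j)$ and columns $(i_{j+1},\dots,i_k)$. Such tensors are called matrix product states or tensor trains. For $R=1$, Hadamard's inequality says that $|\langle\epsilon,T\rangle|\le\|T\|$. Appendix A proves the following bound for larger $R$.

**Theorem 4.** *If $T\in(\mathbb C^k)^{\otimes k}$ has bond dimension at most $R$, where $R\ge2$, then*

$$|\langle\epsilon,T\rangle|^2\le\big(4k\lceil\log_2R\rceil\big)^{k/2}\,\|T\|^2 .$$

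The bilinear form $(A,A')\mapsto\omega(AA')$ has rank at most $d^2$. So every tensor in $\mathcal T_d$ has bond dimension at most $d^2$. For $d\ge2$ we have $\lceil2\log_2d\rceil\le3\log_2d$. Using $k!\ge(k/\mathrm e)^k$ and $k=2N$, we get

$$F\le\frac{(12k\log_2d)^N}{(k/\mathrm e)^{2N}}=\Big(\frac{6\mathrm e^2}\rho\Big)^N\le\Big(\frac{45}\rho\Big)^N .$$

With Lemma 1 this proves Eq. (16).

Only the bond dimension was used. The same argument therefore applies to weights in any algebra of dimension at most $d^2$, even a non-associative one, if products are taken from left to right.

### 4.3. The upper bound

First take $A_{2a-1}=|0\rangle\langle a|$ and $A_{2a}=|a\rangle\langle0|$ for $1\le a\le N$, with $\omega(A)=\langle0|A|0\rangle$. The resulting tensor has $\|T\|^2=N^N$ and $\langle\epsilon,T\rangle=N!$. Lemma 1 gives

$$\mathcal V(N,N+1)\le\binom{2N}NN^N\le(4N)^N . \tag{19}$$

For larger sizes we use the matrices of Eq. (10). Let $T_r\in\mathcal T_{d_r}$ be the tensor formed from $\Gamma_1,\widetilde\Gamma_1,\dots,\Gamma_N,\widetilde\Gamma_N$ and their readout. The construction makes sense for any numbers $\zeta_a$.

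**Lemma 2.** *If $|\zeta_a|\le1$ for all $a$, then $\|T_r\|^2\le(8N/r)^N$.*

*Proof.* The tensor $T_r$ is a tensor product over the blocks used in Eq. (11), and each factor is given by Eq. (9). Consider a block of length $2s$. An entry can be non-zero only if its arguments form $s$ distinct pairs $e_a,\tilde e_a$ in some order. Its modulus is then at most $1/(2s-1)!!$. The squared norm of the factor is thus at most

$$\binom Ns\frac{(2s)!}{((2s-1)!!)^2}\le\binom Ns2^s\le\Big(\frac{2\mathrm eN}s\Big)^s .$$

Write $N=qr+s$ with $0\le s<r$. Multiplying over the blocks gives $(2\mathrm eN/r)^N(r/s)^s$, where the last factor is one if $s=0$. Finally, $(r/s)^s\le\mathrm e^{r/\mathrm e}\le\mathrm e^{N/\mathrm e}$ and $2\mathrm e^{1+1/\mathrm e}<8$. ∎

Now choose all $\zeta_a=1$. Antisymmetrizing within blocks does not change the overlap with $\epsilon$, so $\langle\epsilon,T_r\rangle=2^NN!\,\mathrm{Pf}\,\Omega=2^NN!$. Therefore

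$$\mathcal V(N,d_r)\le4^{-N}\binom{2N}N\|T_r\|^2\le(8N/r)^N . \tag{20}$$

Suppose $\rho\ge128$, so that $4\mathrm e\log_2\rho\le\rho$. Put

$$r_0=\frac{\log_2d}{4\log_2\rho}=\frac N{4\rho\log_2\rho}.$$

If $r_0<1$, then $N<4\rho\log_2\rho$, and Eq. (17) follows from Eq. (19).

Otherwise take $r=\lfloor r_0\rfloor\ge r_0/2$. The function $(\mathrm eN/r)^{2r}$ increases for $r\le N$, so

$$d_r\le(\mathrm eN/r)^{2r}\le(4\mathrm e\rho\log_2\rho)^{2r_0}\le\rho^{4r_0}=d .$$

Eq. (20) now gives $\mathcal V(N,d)\le(16N/r_0)^N$, which is Eq. (17). This completes the proof of Theorem 3. ∎

### 4.4. The cost of the Gaussian network

The network in Lemma 1 is built for one set of labels. The network of Theorem 1 serves all labels and all orders up to $2N$. On well-conditioned labels it obeys the bound (20) up to a factor $\mathrm e^{O(N)}$.

**Proposition 2.** *Let $\kappa$ bound the operator norms of the $k\times k$ matrices $\mathbb E[\lambda(z_i)\lambda^*(z_j)]$ and $\mathbb E[\mu(z_i)\mu^*(z_j)]$. There is an absolute constant $c_0$ such that the network of Theorem 1 satisfies*

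$$\lim_{H\to\infty}\frac{\mathbb E\|\widehat G\|^2}{\|G\|^2}\le\frac{(c_0\,\kappa^2N/r)^N}{|\mathrm{Pf}\,[C(z_i,z_j)]|^2}.$$

*Proof.* Let $\mathsf\Phi$ be the $k\times k$ matrix with rows $\Phi(z_i)$. Then $\widehat G=\mathsf\Phi^{\otimes k}T_r$. Its squared norm is a polynomial in the scalar fields and their conjugates. By the cumulant argument of Section 2.3, its mean converges to the Gaussian value.

In the Gaussian limit, the $N$ columns belonging to $\phi$ are independent circular Gaussian vectors with covariance at most $\kappa$. The same holds for the $N$ columns belonging to $\chi$. A real $k\times N$ matrix of independent standard Gaussians has norm above $\sqrt k+\sqrt N+t$ with probability at most $\mathrm e^{-t^2/2}$ [17]. Applying this to the real and imaginary parts of both standardized blocks gives $\mathbb E\|\mathsf\Phi\|_{\rm op}^{2k}\le(c_1\kappa k)^k$, with $c_1$ absolute.

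The claim now follows from $\|\widehat G\|\le\|\mathsf\Phi\|_{\rm op}^k\|T_r\|$, Lemma 2, and $\|G\|^2=k!\,|\mathrm{Pf}\,C|^2$. ∎

For the Gaussian kernel of Ref. [4], normalized by $S(x,x)=1$, take the labels $\bar x_1,x_1,\dots,\bar x_N,x_N$. Both $\kappa$ and $|\mathrm{Pf}\,C|$ tend to one as the points separate. On such points, and for $2N+1\le d\le2^{o(N)}$, one hidden layer with independent Gaussian weights already attains the growth law of Theorem 3.

## 5. Summary

We have determined the matrix size needed for fermionic correlators of order at most $2N$, when the conjugate field is independent of the adjoint. Size $2N+1$ gives the free Wick rules in a wide network with independent hidden units. Size $N+1$ represents any tempered theory to that order, and no smaller size gives a non-zero fermionic $2N$-point function. For $N<d\le2^{o(N)}$, the optimal sampling cost is $(N/\log d)^{(1+o(1))N}$. Reduced representations of the kind asked for in Ref. [4] therefore exist, but every subexponential one has a superexponential sign problem.

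Two gaps remain. The bounds (16) and (17) differ by a factor $(O(\log\rho))^N$, so they fix only the leading asymptotics of $\log\mathcal V$. We expect the upper bound to be accurate up to $\mathrm e^{O(N)}$, but we have not proved this. Also, for independent hidden units at infinite width, we know only that the minimal size lies between $N+1$ and $2N+1$.

The lower bound concerns sample averages of linear readouts, which is how network correlators are defined. It does not restrict methods that evaluate a determinant or Pfaffian directly, or that integrate Grassmann parameters analytically.

## Appendix A. The overlap of a matrix product state with the determinant

We prove Theorem 4. The tensor is cut into blocks of about $\log_2R$ indices, which costs only a constant factor per index. Each block then acts on Fock space as a polynomial in creation operators, and we need its norm uniformly in the degree.

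Let $c_1^\dagger,\dots,c_k^\dagger$ be the creation operators on the Fock space of $k$ fermionic modes. For $u\in(\mathbb C^k)^{\otimes b}$, put

$$c(u)=\sum_{i_1,\dots,i_b}u_{i_1\dots i_b}\,c^\dagger_{i_1}\cdots c^\dagger_{i_b}.$$

**Lemma 3.** *For $1\le b\le k$, we have $\|c(u)\|_{\rm op}^2\le(kb)^{b/2}\|u\|^2$.*

For fixed $b$, growth of this order goes back to the work of Yang and Bell on reduced density matrices [18,19]. See Ref. [20] for recent sharp asymptotics, and Ref. [21] for the related problem for Majorana monomials. Here $b$ grows with $k$, so we give a direct proof. The two-copy operators $\gamma_\mu\otimes\gamma_\mu$ that it uses also appear in Bravyi's characterization of Gaussian states [22].

*Proof.* For $b=1$ the anticommutation relations give $\|c(u)\|_{\rm op}=\|u\|$. Assume $b\ge2$.

Write $c_j^\dagger=(\gamma_{2j-1}+\mathrm i\gamma_{2j})/2$, where $\gamma_1,\dots,\gamma_{2k}$ are anticommuting Hermitian unitaries. For $J\subseteq\{1,\dots,2k\}$, let $\gamma_J$ be the product of the $\gamma_\mu$ with $\mu\in J$, in increasing order. Fix unit vectors $\xi,\eta$ in Fock space and put

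$$P_s=\sum_{|J|=s}|\langle\xi|\gamma_J|\eta\rangle|^2 .$$

For $t>0$, consider on the ordinary tensor product of two Fock spaces the operator

$$Q=\prod_{\mu=1}^{2k}(1+\mathrm it\,\gamma_\mu\otimes\gamma_\mu)=\sum_J(\mathrm it)^{|J|}\gamma_J\otimes\gamma_J .$$

Each factor is $\sqrt{1+t^2}$ times a unitary, so $\|Q\|_{\rm op}=(1+t^2)^k$. For $|J|=s$ we have $\gamma_J^\dagger=\mathrm i^{s(s-1)}\gamma_J$. Therefore

$$\langle\xi\otimes\eta|Q|\eta\otimes\xi\rangle=\sum_s\mathrm i^{s^2}t^sP_s=\sum_{s\ \rm even}t^sP_s+\mathrm i\sum_{s\ \rm odd}t^sP_s .$$

Both the real and the imaginary part are sums of non-negative terms. Hence $t^bP_b\le(1+t^2)^k\le\mathrm e^{kt^2}$. Choosing $t^2=b/(2k)$ gives

$$P_b\le(2\mathrm ek/b)^{b/2}. \tag{A.1}$$

Let $I\subseteq\{1,\dots,k\}$ have size $b$, and let $c_I^\dagger$ be the corresponding ordered product. It equals $2^{-b}$ times a sum of $2^b$ monomials $\gamma_J$ of degree $b$, with coefficients of modulus one. Different sets $I$ involve different monomials. The Cauchy–Schwarz inequality and Eq. (A.1) give

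$$\sum_{|I|=b}|\langle\xi|c_I^\dagger|\eta\rangle|^2\le2^{-b}P_b\le\Big(\frac{\mathrm ek}{2b}\Big)^{b/2}.$$

In $c(u)$, tuples with a repeated index contribute zero, and each set $I$ occurs in $b!$ orders. For $b\ge2$ we have $b!\le((b+1)/2)^b\le(3b/4)^b$. A second use of Cauchy–Schwarz yields

$$|\langle\xi|c(u)|\eta\rangle|^2\le b!\Big(\frac{\mathrm ek}{2b}\Big)^{b/2}\|u\|^2\le\Big(\frac{9\mathrm e}{32}\,kb\Big)^{b/2}\|u\|^2 .$$

Since $9\mathrm e<32$, the lemma follows. ∎

*Proof of Theorem 4.* Put $b=\lceil\log_2R\rceil$. If $b\ge k$, the claim follows from Cauchy–Schwarz, because $\|\epsilon\|^2=k!\le(kb)^{k/2}$.

Assume $b<k$. Divide the $k$ indices into $M=\lceil k/b\rceil$ consecutive blocks of lengths $b_1,\dots,b_M\le b$. The Schmidt decomposition after the first block reads

$$T=\sum_\alpha s_\alpha\,u_\alpha\otimes T_\alpha,$$

with unit tensors $u_\alpha,T_\alpha$ and at most $R$ positive coefficients $s_\alpha$. Thus $\sum_\alpha s_\alpha\le\sqrt R\,\|T\|$.

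Each $T_\alpha$ is proportional to the contraction of $T$ with the conjugate of $u_\alpha$. This contraction cannot increase the rank across any later cut, so $T_\alpha$ also has bond dimension at most $R$. Repeating the decomposition writes $T$ as a combination of products $u^{(1)}\otimes\dots\otimes u^{(M)}$ of unit tensors, one for each block. The coefficients are positive. Since $b(M-1)<k$, their sum is at most

$$R^{(M-1)/2}\|T\|\le2^{k/2}\|T\|. \tag{A.2}$$

Let $|\mathrm{vac}\rangle$ be the Fock vacuum, and let $|\mathrm{full}\rangle=c_1^\dagger\cdots c_k^\dagger|\mathrm{vac}\rangle$. Then

$$\epsilon_{i_1\dots i_k}=\langle\mathrm{full}|c_{i_1}^\dagger\cdots c_{i_k}^\dagger|\mathrm{vac}\rangle .$$

By Lemma 3, each of the products satisfies

$$\big|\langle\epsilon,u^{(1)}\otimes\dots\otimes u^{(M)}\rangle\big|=\big|\langle\mathrm{full}|c(u^{(1)})\cdots c(u^{(M)})|\mathrm{vac}\rangle\big|\le\prod_{j=1}^M(kb_j)^{b_j/4}\le(kb)^{k/4}.$$

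Combining this with Eq. (A.2) and squaring gives $|\langle\epsilon,T\rangle|^2\le(4kb)^{k/2}\|T\|^2$. ∎
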